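# Numerical parametrisation of manifolds from any initial state: Kohonen's algorithm with a slow cyclic schedule

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kohonen's algorithm pulls a $k$-dimensional grid towards points sampled from a manifold in $\mathbb R^n$. We give a schedule under which it finds a locally 1–1 parametrisation, from any initial state, for every $k$ and every smooth compact connected $k$-manifold sampled with a smooth positive density. As the sample grows, the terminal grids converge along subsequences, with probability 1, and every limit is a $C^1$ immersion. The grid has two points per sample point, the sample is presented with a small dither, and the schedule is non-monotone and extremely slow. A cubic grid whose thin rim is exempt from the pull of its neighbours covers any prescribed fraction of the data less than 1. A closed grid of the same type as the manifold gives a covering map. For the cubic grid, a measure of folding stays bounded exactly when the dimension of the grid is at least that of the manifold.

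## 0. Introduction

Suppose we are handed a finite set of points from an unknown manifold in $\mathbb R^n$ and asked to put co-ordinates on it. Kohonen's algorithm [1] attempts this by letting the points attract a grid. Alder, Togneri, Lai and Attikiouzel [2] called the desired outcome a *numerical parametrisation*. The grid should come to lie along the manifold, perhaps overlapping itself, but without folds.

They argued that if a continuous version of the process converges to a smooth non-constant map, then that map is an immersion. They left open whether such convergence takes place. Their experiments suggested that each reasonable manifold of low dimension has some schedule which succeeds. They also asked what survives for a finite sample, how folding might be measured, and whether the algorithm could confirm the dimension of the data.

The difficulty is global. The algorithm sees only distances in $\mathbb R^n$, so on a rolled or knotted manifold the grid may jump between distant sheets, or double back on itself.

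In this paper we construct a successful schedule in every dimension. Nothing is assumed about the initial state, about convergence, or about how the smooth manifold is embedded. Every step is a Kohonen step with gain in $(0,1]$. We also obtain a measure of folding which detects the dimension.

There are four restrictions.

1. The grid has two points for each sample point, so we interpolate the data and do not compress it.
2. Each sample point is presented with a small two-valued dither.
3. The gain and neighbourhood size vary cyclically, and the schedule is far too slow for practical use.
4. On a cubic grid, points close to the edge are not pulled by their neighbours. On a closed grid, such as a torus or sphere, no such change is needed.

We prove nothing about the customary schedules in which both parameters decrease monotonically.

## 1. The algorithm and its schedule: overview

The grid is drawn on a model space $\Sigma$ of dimension $k\ge1$ and volume 1, with an open *working region* $U$. There are two cases:

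- $\Sigma$ is a closed connected Riemannian manifold and $U=\Sigma$;
- $\Sigma$ is the cube $\mathbb I^k$ and $U$ is a concentric open cube, possibly the whole interior.

The grid is a set $\Gamma\subset\Sigma$ of $m$ *sites*, where $m\ge10$ is even. Fix $\rho_0>0$ smaller than the injectivity radius in the first case, and than a quarter of the side of $U$ in the second. Put $\rho_j=2^{-j}\rho_0$. For $1\le j\le J$ define

$$N_j(x)=\begin{cases}\Gamma\cap B(x,\rho_j)&\text{if }B(x,\rho_j)\subset U,\\ \{x\}&\text{otherwise,}\end{cases}\qquad \nu_j=\max_x|N_j(x)|.$$

On the cube the balls may be taken in the maximum norm, which gives the usual square neighbourhoods.

The sample is a set $Z$ of $m/2$ points of $\mathbb R^n$, $n\ge2$. We assume it is in *general position*: no three points are collinear and all mutual distances are different. An arbitrarily small perturbation ensures this.

For each $z\in Z$ choose a unit vector $e_z$, neither parallel nor orthogonal to any $z'-z$, such that at least two sample points lie on each side of the hyperplane through $z$ orthogonal to $e_z$. Such a vector exists, because when a unit vector is turned into its negative along a generic path, the points change sides one at a time. The set of *attractors* is

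$$X=\{z\pm re_z:z\in Z\},$$

where the dither $r>0$ is small. The two attractors of the *pair* $z$ are called *twins*.

A state is a map $y:\Gamma\to\mathbb R^n$. At each step an attractor $a$ is drawn uniformly from $X$, independently of the past. The *winner* $s$ is the site whose position is nearest to $a$, with ties broken by a fixed ordering. Certain sites then move by Kohonen's rule with gain $A$:

$$y(x)\leftarrow y(x)+A\,(a-y(x)).$$

In a *solo step* only the winner moves. In a *$j$-step* the sites $x$ with $s\in N_j(x)$ move. In a *wide step* all sites move.

The schedule $\mathcal S_K$ depends only on the grid, its neighbourhoods and a large integer $K$. Put $Q=2^{K^3}$.

- A *run* is $Q$ solo steps with gain 1.
- A *sweep* is a run, followed by $Q$ repetitions of a wide step with gain $1/K$ and a run.
- A *$(\lambda,j)$-stretch* has $K$ *stages*. Each stage consists of $Q$ $j$-steps with gain $\lambda m/(\rho_j^2\nu_jKQ)$, followed by $m$ solo steps with gain 1.
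- A *cycle at level $\lambda$* consists, for $j=1,\dots,J$ in turn, of a $(\lambda,j)$-stretch and a sweep.
- $\mathcal S_K$ consists, for $h=1,\dots,K$ in turn, of $Q$ cycles at level $16^{-h}$.

For large $K$ all the gains lie in $(0,1]$.

A *seating* is a state which maps $\Gamma$ bijectively onto $X$. Forgetting the dither turns it into a *placement*, that is, a map $w:\Gamma\to Z$ which is exactly two-to-one. We measure the folding of a placement by

$$E(w)=\max_{j,x}|v_j(w,x)|,\qquad v_j(w,x)=\frac1{\rho_j^2\nu_j}\sum_{s\in N_j(x)}\bigl(w(s)-w(x)\bigr).$$

## 2. Features of the schedule

For a chain attracted to an interval, ordering from an arbitrary state was proved by Cottrell and Fort [3], and extended by Bouton and Pagès [4]. Those proofs depend on the ordered states being absorbing. In higher dimensions, Ritter and Schulten [5] studied the behaviour near an organised state which is assumed to have been reached. Flanagan [6] showed that certain co-ordinatewise ordered states are reached with positive probability. Fort and Pagès [7] showed that absorption fails for standard grids with continuous planar data. The survey [8] describes these results. None of them takes an arbitrary initial grid to a parametrisation of a general curved manifold.

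Our schedule works by selection. A sweep puts one site on each attractor. A stretch displaces the site $x$ by about $\lambda v_j(w,x)$. If all displacements are small compared with $r$, the next sweep undoes them exactly. If one is large, a site can be pulled loose. We shall show that a single loose site can, with positive probability, rearrange almost the whole grid. The process therefore cannot remain in a badly folded placement, while it does remain in a good one. The dither gives all sites the same threshold for coming loose.

The use of a favourable sequence of draws follows [3]. The guarantee resembles those for simulated annealing [9], an analogy already noticed in [2], and it is similarly expensive: our estimate needs $Q$ to be much larger than $m!$.

It remains to explain why bounded $E$ excludes folds. One-to-one assignments of data to grids are used in visualisation [10], and their Lipschitz limits were studied by Dymond, Kaluža and Kopecká [11]. As they note, such limits cannot compress volume, so their derivatives are invertible where they exist, but they can still fold along a crease. We use the same volume constraint. Since $E$ controls a second difference, our limits are continuously differentiable, and this rules out creases.

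## 3. An annealing theorem

In this section $\Gamma$, $J$, $Z$, the vectors $e_z$ and a number $E_0>0$ are fixed.

**Proposition.** *Suppose that a placement $w^*$ has the following properties.*

*(i) $E(w^*)\le E_0$.*

*(ii) For every site $u$ and every $z\in Z$ there are a placement $w'$ with $w'(u)=z$ and a site $x$ with $|v_J(w',x)|\ge256E_0$, such that $w'$ and $w^*$ send the same two sites to the point $w'(x)$.*

*Then, for all sufficiently small $r$ and every initial state, the probability that $\mathcal S_K$ ends in a seating with $E<256E_0$ tends to 1 as $K\to\infty$.*

We first take $r$ small in terms of the fixed quantities, and then take $K$ large. All positions stay in the convex hull of $X$ and the initial positions. Let $D$ be the diameter of this hull.

Call a run *complete* if it presents every attractor. Call a stage *regular* if the frequency of each attractor among its $j$-steps is within $1/K$ of $1/m$. These properties fail with probabilities at most $me^{-Q/m}$ and, by Hoeffding's inequality, $2me^{-2Q/K^2}$.

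We call a probability *negligible* if it is $o(Q^{-c})$ for every $c$. Both probabilities above are negligible. The length of $\mathcal S_K$ is polynomial in $Q$, so negligible failure probabilities may be summed over the whole schedule.

**Lemma 1.** *(a) If each site is at distance less than $r$ from its position in a given seating, then a sweep whose runs are complete ends in that seating.*

*(b) From any state in the hull, a sweep ends in some seating except with negligible probability.*

**Proof.** In (a), each attractor is won by its own site, so a complete run restores the seating. A wide step then moves each site by at most $D/K<r$, and we repeat the argument.

For (b), general position and the choice of the $e_z$ show that, for small $r$, the distances from any one attractor to the $m$ attractors are all different. Let $\gamma>0$ be the least gap between two such distances, and take $D/K<\gamma/4$.

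We regard all sites as *loose* at the start of the sweep. The winner of a solo step becomes the *holder* of the attractor presented, and gives up any attractor it held before. A holder which is displaced becomes loose. Let $H$ be the set of attractors with holders.

Suppose all runs are complete. At the end of each run every holder is exactly on its attractor, so it is always within $\gamma/4$ of it. When $a$ is presented in a solo step, there are three cases.

- If $a\in H$, the winner cannot be the holder of another attractor, so $H$ is unchanged.
- If $a\notin H$ and the winner is loose, $H$ grows.
- If $a\notin H$ and the winner is a holder, it holds the member of $H$ nearest to $a$, and $a$ replaces that member in $H$.

Thus $|H|$ never decreases. Until it increases, the evolution of $H$ is determined by the solo draws alone.

Condition on all the solo draws. Consider a block of $K^2$ wide steps with their following runs, begun with $|H|<m$. Compute the evolution of $H$ on the assumption that it does not grow. In the last run of the block some attractor $c$ is then presented while it has no holder. This $c$ does not depend on the wide draws in the block, so with probability $m^{-K^2}$ they all equal $c$.

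Suppose they do, and that $H$ has not grown before this presentation. Each wide step multiplies all distances from $c$ by $1-1/K$. A holder of $a$ which is displaced during the block is at $a+\theta(c-a)$, with $\theta=0$ or $1/K$. The loose site which displaces it is within $\theta|c-a|$ of $a$, and hence is at least as far from $c$ as the old holder. So exchanges never increase the greatest distance from $c$ to a loose site.

In the last run all loose sites are therefore within $De^{-K}<\gamma/4$ of $c$. When $c$ is presented without a holder, one of them wins, and $H$ grows.

Each block thus increases $|H|$ with conditional probability at least $m^{-K^2}$, until $|H|=m$. The probability of never reaching $m$ is at most

$$m\bigl(1-m^{-K^2}\bigr)^{\lfloor Q/(mK^2)\rfloor},$$

which is negligible. ∎

**Lemma 2.** *Let $\lambda E_0\le r/2$, and let a $(\lambda,j)$-stretch begin in a seating with placement $w$.*

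*(a) If the solo steps of every stage present all $m$ attractors, the stretch ends in the same seating.*

*(b) If $\lambda E(w)\le r/2$ and all stages are regular, every site stays at distance less than $r$ from its seat.*

*(c) Suppose that $\lambda|v_j(w,x)|\ge8r$, and put $z=w(x)$. Suppose that every stage is regular, and that its solo steps present all the attractors outside the pair $z$ and no others. Then after the stretch and one complete run, all sites outside $w^{-1}(z)$ are on their seats. One site of $w^{-1}(z)$ is on an attractor of the pair $z$. The other is at a point $t_0$ of the convex hull of $X$ with $4r<|t_0-z|=O(r)$.*

**Proof.** Implied constants here are independent of $r$, $\lambda$ and $K$. Since $\lambda=O(r)$, the $j$-steps move any site by $O(r/K)$ in one stage and by $O(r)$ in all. This proves (a).

Consider a regular stage during which a site $x$ is within $O(r)$ of $w(x)$, and every attractor outside the pair $w(x)$ is won by its own site. Let $A$ be the gain. A draw from the pair $w(x)$ moves $x$ by $O(Ar)$. A draw of the seat of any other site $s$ moves $x$ by $A(w(s)-w(x)+O(r))$ if $s\in N_j(x)$, and otherwise not at all. Each seat is drawn $Q(1/m+O(1/K))$ times. The $j$-steps of the stage therefore move $x$ by

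$$\frac1K\bigl(\lambda v_j(w,x)+\xi\bigr),\qquad |\xi|=\lambda\,O(r+1/K)\le r/4. \tag{1}$$

For (b), suppose that after $i$ stages each site is within $3ri/(4K)$ of its seat. During the next stage all displacements remain below $r$, so each attractor is won by its own site. Hence (1) applies, and the solo steps can only return sites to their seats. The bound follows for $i+1$.

For (c), the sites outside $w^{-1}(z)$ are reseated after every stage, and always win their own attractors. The solo steps do not move the other two sites. By (1), $x$ ends at distance at least $8r-r-r/4>6r$ from $z$.

In the following run, let $a$ be the first attractor of the pair $z$ to be presented. It takes the nearer of the two sites. The other is at distance at least $|y(x)-a|>5r$ from $a$, where $y$ is the state at the end of the stretch. It is thus more than $4r$ from $z$, and more than $3r$ from both twins. The first site stays within $2r$ of both twins, so the second never wins during the run. ∎

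The next lemma shows what one loose site can do.

**Lemma 3.** *In the state produced by Lemma 2(c), let $u$ be the site lying on the pair $z$. Let $w'$ be any placement with $w'(u)=z$. There is a list of $O(K\log K)$ attractors such that, if the next wide steps draw them and the runs are complete, the state becomes a seating with placement $w'$. The implied constant may depend on $r$.*

**Proof.** Call the attractors outside the pair $z$ *posts*. There is a small $\beta>0$ such that the following hold for all small $r$.

- **(G1)** $\angle abc\le\pi-3\beta$ for all attractors $a,b,c$ with $b\ne a,c$. Also $\angle t_0bc\le\pi-3\beta$ for every post $b$ and attractor $c\ne b$.
- **(G2)** For each post $b$, with twin $b'$, there is a post $a$ with $\angle abb'\ge\pi/2+2\beta$.
- **(G3)** Every segment joining two posts is at distance at least $5r$ from $z$.

Indeed, (G1) and (G3) follow by letting $r\to0$, because no three sample points are collinear and no dither direction points along a chord. For (G2), each dither hyperplane has two sample points on either side, and one of these is not $z$.

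We shall use an elementary fact, obtained by projecting onto the bisector of the angle:

$$\angle abc\le\pi-2\beta\ \Longrightarrow\ \operatorname{dist}(b,[a,c])\ge\min(|a-b|,|c-b|)\sin\beta. \tag{2}$$

*Travelling.* Let $t$ be the position of the loose site. A wide step drawing a post $c$ moves it to $t+(c-t)/K$. Suppose this point is more than $4r$ from $z$ and more than $D/K$ from every post other than $c$. Then the loose site wins nothing in the following run. The posts recover their own sites, and $u$ stays on the pair $z$.

Put $\delta=r\sin\beta$. A *leg to $c$* consists of drawing $c$ repeatedly until $|t-c|\le\delta$. It takes $O(K)$ wide steps and ends with $|t-c|\ge\delta/2$.

Since $t_0$ lies in the convex hull of $X$, some attractor $c$ satisfies $\langle c-t_0,t_0-z\rangle\ge0$. The distance from $z$ does not decrease along $[t_0,c]$, so $c$ is a post. We make the first leg to $c$. By (G1) and (2), it stays at least $2\delta$ from the other posts.

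Now suppose a leg to $b$ has just ended at $t$, and we start a leg to another post $c$. The previous leg began either at $t_0$ or within $\delta$ of a post $a\ne b$. In the second case, the direction of $t-b$ is within $\beta$ of that of $a-b$. In either case $\angle tbc\le\pi-2\beta$, so the new leg stays at least $(\delta/2)\sin\beta$ from $b$. It also stays within $\delta$ of $[b,c]$. By (G1), (2) and (G3), it is therefore at least $\delta$ from the remaining posts and more than $4r$ from $z$.

For large $K$, then, the loose site can travel from post to post without disturbing anything.

*Exchanging.* Given a post $b$, take $a$ and $b'$ as in (G2). Travel to $a$, then to $b$, and continue drawing $b$ until $0<|t-b|\le K^{-2}$. This takes $O(K\log K)$ wide steps. Now draw $b'$. The site on $b$ and the loose site move to $b+p$ and $b+p+q$ respectively, where

$$p=(b'-b)/K,\qquad q=(1-1/K)(t-b).$$

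The angle between $p$ and $q$ is at least $\pi/2+\beta$, and $|p|=2r/K$. Hence, for large $K$,

$$|p+q|^2-|p|^2\le|q|\bigl(|q|-2|p|\sin\beta\bigr)<0.$$

The loose site therefore takes $b$, and the former occupant is left loose at $b+p$.

We complete a leg to $b'$ with this new loose site. After each further wide step it lies on $[b,b']$ beyond the new occupant of $b$, so no second exchange occurs. Travelling can then resume.

We can thus transpose the loose site with the occupant of any chosen post. These transpositions generate all permutations of the $m-1$ sites other than $u$. After a number of exchanges bounded in terms of $m$, the posts are occupied as $w'$ requires, and the loose site is the second member of $w'^{-1}(z)$.

*Finishing.* Repeatedly draw an attractor $a$ of the pair $z$. By (G1) and (2), as before, the path of the loose site stays at least $(\delta/2)\sin\beta$ from all other attractors. It cannot displace $u$ from $a$, since a site on $a$ is not moved by these wide steps. So it can win only the vacant attractor, which completes the seating.

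After $O(K)$ wide steps it is within $r$ of $a$, unless it has already been seated. When the twin of $a$ is next presented, either the seating is completed or $u$ is left on that twin. In the latter case the loose site wins the next presentation of $a$. Two more complete runs therefore suffice. ∎

**Proof of the Proposition.** Let $\lambda$ be the first level with $\lambda E_0\le r/2$. For small $r$ this is not the initial level, so $\lambda E_0>r/32$. By Lemma 1(b), the level begins in a seating except with negligible probability.

Call a seating *safe* if $\lambda E\le r/2$, and *fragile* if $\lambda E\ge8r$. By Lemmas 1(a) and 2(b), a cycle preserves a safe seating except with negligible probability. Seatings with placement $w^*$ are safe.

From a fragile seating we can reach $w^*$ in two cycles. In the first, use Lemma 2(c) in a stretch which witnesses fragility, and Lemma 2(a) in the others. Some site $u$ is left on some pair $z$. Lemma 3 then produces the placement $w'$ supplied by (ii), for which $\lambda|v_J(w',x)|>8r$.

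In the second cycle, apply Lemma 2(c) at this $x$ in stretch $J$, and again use Lemma 2(a) in the others. Whichever site is left on the pair $w'(x)$ belongs there under $w^*$. So Lemma 3 can produce $w^*$.

This prescribes $O(K\log K)$ draws. Of the other draws, which are independent of these, it requires only regular stages and complete runs. Its probability is therefore at least $p_K=m^{-K^2}$ for large $K$.

Let $Y_i$ be the seating after $i$ cycles at level $\lambda$. Kill this Markov chain if a cycle fails to end in a seating, or alters a safe one. The probability of killing within $Q$ cycles is negligible. Let $F$ be the set of fragile seatings. A visit to $F$ at time $i$ is followed, with probability at least $p_K$, by the first entry into a safe seating at time $i+2$. Hence, from any initial seating $y$,

$$\sum_i\mathbb P_y(Y_i\in F)\le1/p_K.$$

We pass to a fixed time by an averaging device of the kind used in [12]. For each $i\le Q$, the Markov property at time $Q-i$ gives

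$$\mathbb P_y(Y_Q\in F)\le\sum_{y'}\mathbb P_{y'}(Y_i\in F).$$

There are $m!$ seatings. Summing over $1\le i\le Q$ yields

$$\mathbb P_y(Y_Q\in F)\le\frac{m!}{p_KQ}\longrightarrow0.$$

With probability tending to 1, the level thus ends in a seating with $E<8r/\lambda<256E_0$. Every later level $\lambda'$ satisfies $\lambda'E\le\lambda E/16<r/2$. By Lemmas 1(a) and 2(b), the schedule ends in that same seating except with negligible probability. ∎

## 4. A global immersion theorem

Let $M\subset\mathbb R^n$ be a smooth compact connected manifold of dimension $d\ge1$, possibly with boundary or corners. Let $\mu$ be a probability measure on $M$ with smooth positive density.

We fix $\Sigma$ and $U$, let $m\to\infty$ through some set of even integers, and take $J=\lceil\log\log m\rceil$. We assume that the grids $\Gamma_m$ and the samples $Z_m$, which are in general position, satisfy the following for some $\kappa>0$.

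- The empirical measure of $\Gamma_m$ is within $O(m^{-\kappa})$ of volume in Prokhorov distance.
- The empirical measure $\mu_m$ of $Z_m$ is within $O(m^{-\kappa})$ of $\mu$ in the same sense.
- Every point of $Z_m$ is within $O(m^{-\kappa})$ of $M$.

Cubic lattices satisfy the first condition. Independent samples from $\mu$, slightly perturbed if necessary, satisfy the others with probability 1. To see this, apply Hoeffding's inequality to boxes of side $m^{-1/(6n)}$.

We say that $w_m$ *converges* to $f:U\to M$ if $\max_{x\in\Gamma_m\cap L}|w_m(x)-f(x)|\to0$ for each compact $L\subset U$. We say that $f$ is *non-compressing* if

$$\operatorname{vol}\{x\in U:f(x)\in T\}\le\mu(T)\quad\text{for all Borel sets }T.$$

**Theorem.** *Under these assumptions, run $\mathcal S_K$ on each $(\Gamma_m,Z_m)$ from any initial state. Take $r=r_m\le1/m$ sufficiently small and then $K=K_m$ sufficiently large. The thresholds depend only on the grid and its neighbourhoods, the sample and its dither directions, and the initial state.*

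*With probability 1, the terminal state is a seating for all large $m$, and its placements $w_m$ have the following properties.*

*(1) Let $d=k$, and suppose that one of the following holds:*

- *(a) $\Sigma$ is closed and diffeomorphic to $M$;*
- *(b) $\Sigma=\mathbb I^k$ and $\operatorname{vol}U<1$;*
- *(c) $\Sigma=\mathbb I^k$ and $M$ is a smoothly embedded $k$-cube.*

*Then every subsequence of $(w_m)$ has a further subsequence converging to a non-compressing $C^1$ immersion $f:U\to M$. In particular $\mu(f(U))\ge\operatorname{vol}U$. In case (a), $f$ is a covering map. It is a diffeomorphism if $M$ is also simply connected or has non-zero Euler characteristic.*

*(2) Let $\Sigma=\mathbb I^k$ and $\operatorname{vol}U<1$. Then $E(w_m)$ is bounded if $k\ge d$, and tends to infinity if $k<d$.*

*(3) Let $\Sigma$ and $M$ be closed, with $k=d$. Then $E(w_m)$ is bounded if $\Sigma$ is a smooth covering space of $M$, and tends to infinity otherwise.*

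We need two more lemmas. By Strassen's theorem [13], two measures at Prokhorov distance less than $\eta$ can be coupled so that the two points are within $\eta$ except with probability $\eta$. A shell of thickness $\eta$ about the boundary of one of our balls, or of $U$, has volume $O(\eta)$. Hence, for Lipschitz $g$,

$$\frac1m\sum_{s\in\Gamma_m\cap B(x,\rho_j)}g(s)=\int_{B(x,\rho_j)}g+O(m^{-\kappa}), \tag{3}$$

uniformly in $x$ and $j$. Every negative power of $m$ is small compared with every fixed power of $\rho_J$. So $\nu_j$, and $|N_j(x)|$ whenever $B(x,\rho_j)\subset U$, are comparable to $m\rho_j^k$, uniformly for $j\le J$.

**Lemma 4.** *Suppose there is a smooth map $\varphi:\overline U\to M$ which is non-compressing. Then there is an integer $E_0$ such that the hypotheses of the Proposition hold for all large $m$.*

**Proof.** Write $T^\epsilon$ for the closed $\epsilon$-neighbourhood of $T$. Let $\alpha_m$ give mass $1/m$ to $\varphi(x)$ for each $x\in\Gamma_m\cap U$. The couplings provide $\eta=O(m^{-\kappa})$ such that $Z_m\subset M^\eta$ and

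$$\alpha_m(T)\le\mu(T^\eta)+\eta,\qquad \mu(T)\le\mu_m(T^\eta)+\eta$$

for all Borel sets $T$. Choose $\epsilon=O(\eta^{1/d})$, with $\epsilon\ge\eta$, so that every open $\epsilon$-ball centred on $M$ has $\mu$-measure at least $2\eta$.

Let $S\subset\Gamma_m\cap U$ be non-empty, and put $T=\varphi(S)$. We claim that $\mu_m(T^{4\epsilon})\ge|S|/m$. If $M\subset T^{2\epsilon}$, the left side is 1. Otherwise, by connectedness, some point of $M$ is at distance exactly $2\epsilon$ from $T$. The open $\epsilon$-ball about it lies in $T^{3\epsilon}\setminus T^\epsilon$, so

$$\mu_m(T^{4\epsilon})\ge\mu(T^{3\epsilon})-\eta\ge\mu(T^\epsilon)+\eta\ge\alpha_m(T)\ge|S|/m.$$

Take two copies of each sample point. By Hall's marriage theorem, the sites $x\in U$ can be assigned to distinct copies with $|w^*(x)-\varphi(x)|\le4\epsilon$. Complete this assignment to a placement $w^*$ in any way.

If $B(x,\rho_j)\subset U$, then (3) gives

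$$\frac1m\sum_{s\in N_j(x)}\bigl(w^*(s)-w^*(x)\bigr)=\int_{B(x,\rho_j)}\bigl(\varphi-\varphi(x)\bigr)+O(\epsilon+m^{-\kappa})=O(\rho_j^{k+2}).$$

The last estimate is Taylor's formula in normal co-ordinates, where the linear term cancels to the required order by symmetry. At all other sites $v_j=0$. So $E(w^*)$ is bounded by an integer $E_0$ independent of $m$, which is (i).

For (ii), fix $p\in\varphi(U)$ and $q\in M$ with $\ell=|q-p|>0$. For large $m$ there are at least five sites $x$ with $B(x,\rho_J)\subset U$ and $|w^*(x)-p|<\ell/4$. Given $u$ and $z$, choose one for which $z'=w^*(x)$ is neither $z$ nor $w^*(u)$.

Define $w'$ by leaving both sites of $(w^*)^{-1}(z')$ at $z'$ and putting $u$ at $z$. Put the remaining members of $N_J(x)$ at sample points other than $z$ in $B(q,\ell/4)$. There is room, because this ball contains a positive proportion of the sample, while $|N_J(x)|=o(m)$. Complete the placement arbitrarily.

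The component of $\sum_{s\in N_J(x)}(w'(s)-w'(x))$ in the direction of $q-p$ is at least $(|N_J(x)|-3)\ell/2-O(1)$. Thus $|v_J(w',x)|$ is at least a constant times $\rho_J^{-2}$, uniformly in $u$ and $z$. This exceeds $256E_0$ for large $m$. ∎

**Lemma 5.** *Let $w_m$ be any placements with $E(w_m)$ bounded along a subsequence. Then $k\ge d$, and a further subsequence converges to a non-compressing $C^1$ map $f:U\to M$. If $k=d$, then $f$ is an immersion.*

**Proof.** Fix a compact $L\subset U$, and take $j$ so large that the balls of radius $2\rho_j$ about its points lie in $U$. For large $m$, the value of $w_m$ at a site $x\in L$ is within $O(\rho_j^2)$ of its mean over $N_j(x)$.

If $x$ and $x'$ are at distance at most $h\le\rho_j$, the symmetric difference of their balls has volume $O(h\rho_j^{k-1})$. Comparing the two means gives

$$\limsup_m\ \max_{\substack{x,x'\in\Gamma_m\cap L\\ \operatorname{dist}(x,x')\le h}}|w_m(x)-w_m(x')|\le C\bigl(\rho_j^2+h/\rho_j\bigr).$$

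The right side can be made arbitrarily small by choosing first $j$ and then $h$. The Arzelà–Ascoli argument gives a subsequence converging to a continuous map $f:U\to M$.

Let $g\ge0$ be bounded and continuous on $\mathbb R^n$. Let $0\le\chi\le1$ be continuous with compact support in $U$. Since $w_m$ is a placement,

$$\frac1m\sum_x\chi(x)g(w_m(x))\le\int g\,d\mu_m.$$

Letting $m\to\infty$ and then $\chi\uparrow1$ shows that $f$ is non-compressing.

Next put

$$\Delta_jf(x)=\rho_j^{-k-2}\int_{B(x,\rho_j)}\bigl(f-f(x)\bigr).$$

Passing to the limit in the bound on $E(w_m)$ gives $|\Delta_jf(x)|\le C$ whenever the closed ball lies in $U$, with $C$ independent of $j$ and $x$.

Let $\psi$ be smooth with compact support in $U$. By symmetry of the distance, $\int\psi\,\Delta_jf=\int f\,\Delta_j\psi$ for large $j$. By Taylor's formula, $\Delta_j\psi$ converges uniformly to a fixed positive multiple of the Laplacian $\Delta\psi$. Therefore

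$$\Bigl|\int f\,\Delta\psi\Bigr|\le C'\int|\psi|.$$

So the distributional Laplacian of $f$ is bounded. By interior elliptic regularity [14, Chapter 9], such a function lies in $W^{2,p}_{\rm loc}$ for all $1<p<\infty$, and hence is $C^1$.

Let $Df(x)$ have rank $i$, and fix $0<\theta<1$. For small $h$, the image of $B(x,h)$ lies within $\theta h$ of an $i$-dimensional disc of radius $O(h)$. It can therefore be covered by $O(\theta^{-i})$ balls of radius $2\theta h$, each of $\mu$-measure $O((\theta h)^d)$. Since $f$ is non-compressing,

$$h^k\le C''\theta^{\,d-i}h^d,$$

with $C''$ independent of $\theta$ and $h$. Letting $h\to0$ shows that $k\ge d$. If $k=d$, taking $\theta$ small shows that $i=d$. ∎

**Proof of the Theorem.** We first choose the thresholds. For each $m$, consider the finitely many integers $1\le E_0\le m$ for which some placement satisfies (i) and (ii). Take $r$ small enough for Lemma 1 and for each of these instances of the Proposition. Then take $K$ so large that each of their conclusions fails with probability at most $m^{-2}$, and so does the event that the last sweep ends in a seating. These choices make no reference to $M$.

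By the Borel–Cantelli lemma, the terminal state is almost surely a seating for all large $m$. By Lemma 4, $E(w_m)$ is almost surely bounded whenever a smooth non-compressing $\varphi:\overline U\to M$ exists. We now construct such maps.

Suppose that $\Sigma$ is closed and $\pi:\Sigma\to M$ is a smooth covering. Moser's theorem [15] states that any two smooth positive probability densities on a closed connected manifold are related by a diffeomorphism. Apply it to volume and the normalised pull-back of $\mu$, and compose with $\pi$. This gives $\varphi$.

Suppose next that $\Sigma=\mathbb I^k$, $k\ge d$ and $\operatorname{vol}U<1$. Give the interior of $M$ a complete Riemannian metric. The complement of the cut locus of a point has full measure. It is diffeomorphic to a star-shaped open set, and hence to $\mathbb R^d$. So $M$ contains a smoothly embedded closed $d$-cube of $\mu$-measure at least $\operatorname{vol}U$. In case (c), we take this cube to be $M$ itself.

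Pull $\mu$ back to $\mathbb I^d$ and normalise it. Its successive conditional quantile functions define a diffeomorphism of $\mathbb I^d$ carrying Lebesgue measure to this measure [16]. Let $\varphi$ be the composition of the rescaling $\overline U\to\mathbb I^k$, the projection $\mathbb I^k\to\mathbb I^d$, this diffeomorphism and the embedding. It is smooth and non-compressing.

This proves all the assertions of boundedness. Lemma 5 now gives the immersions in (1) and the divergence in (2).

An immersion between closed connected manifolds of equal dimension is a covering map. In case (a) it has one sheet if $M$ is simply connected. It also has one sheet if the Euler characteristic is non-zero, since a covering multiplies that number by the number of sheets.

Finally, if $E(w_m)$ does not tend to infinity in (3), Lemma 5 gives a $C^1$ immersion $\Sigma\to M$. Any smooth map sufficiently close to it in $C^1$ is a smooth covering. ∎

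**Remark.** The limit need not be the same along different subsequences, since a manifold usually has many non-compressing parametrisations. On a cube it need not be globally 1–1. Overlap of this kind is allowed in [2].

**Remark.** When $f$ is a diffeomorphism of closed manifolds, it carries volume exactly to $\mu$. Its Jacobian at $x$ is then the reciprocal of the data density at $f(x)$. The relation between grid density and data density discussed in [1] and [2] is here an equality, because the sites end on the sample.

**Remark.** The treatment of the edge of the cube enters in Lemma 4. The linear term of Taylor's formula does not cancel over a truncated neighbourhood, so a smooth chart would have $v_j$ of order $\rho_j^{-1}$ there, just as it would at a crease. In case (b) the rim also receives the part of the sample which the chart does not cover.

## 5. Summary and conclusions

We have shown that Kohonen's rule, under a suitable cyclic schedule, can parametrise any smooth compact connected manifold from any initial state. The density is smooth and positive, the data form a finite dithered sample, and there are two grid points for each sample point. For a cubic grid with a passive rim, the limits are immersions covering as large a fraction of the data, short of all of it, as we choose. For a closed grid of the right type they are covering maps. The terminal measure of folding distinguishes asymptotically whether a cubic grid has enough dimensions, and whether a closed grid of the same dimension can cover a closed manifold.

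The schedule is a random search of enormous length, and we do not propose it as a practical method. We have not determined whether a monotone schedule can succeed on every manifold, whether the grid can be much smaller than the sample, or whether the dither and the passive rim can be removed.
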